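# LIMITS OF SUMS OF MONOTONE OPERATORS AND CONVEX FUNCTIONS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Addition is known to preserve the convergence of two sequences of maximal monotone operators on $R^n$ when the origin is interior to the difference of the limit domains. We drop this condition and determine every maximal monotone operator which can then be the limit of the sums. There are exactly three mechanisms: one involves a slab, one a wedge, and one an affine set of even codimension. In particular, the answer depends on parity. The corresponding problem is also solved for two closed proper convex functions and for any finite number of subdifferentials.

**1. Introduction.** When the terms of a sum are approximated separately, one needs to know what the approximating sums can converge to. McLinden and Bergstrom [6, Theorem 9] showed, for subdifferentials on $R^n$, that $A_\alpha\to A$ and $B_\alpha\to B$ imply $A_\alpha+B_\alpha\to A+B$ provided that

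$$(1.1)\qquad 0\in\operatorname{int}(D(A)-D(B)).$$

They proved parallel results for convex functions, and showed by an example that the interior cannot be replaced by the relative interior. Pennanen, Rockafellar and Théra [8] extended the theorem to all maximal monotone operators on $R^n$. Infinite-dimensional versions, again under qualification conditions, appear in [3], [7], [9].

Without such conditions, particular approximations have been studied, notably the Yosida approximations which define the variational sum [2], [5]. The closest precedent we know for describing *all* possible limits is linear: Sabot [12] considered the closure of the graph of the symplectic reduction of Lagrangian subspaces (see also Weinstein [13, §7]).

Here we determine the closure of the graph of addition for maximal monotone operators on $R^n$. This shows exactly how much of the conclusion of [6] and [8] survives when (1.1) is removed. Two features of the answer may be unexpected. First, the domain of the limit can fill a wedge which touches $D(A)$ and $D(B)$ only along its boundary, even when $D(A)\cap D(B)$ is a single point. Second, parity matters. For example, the parallel sums of two sequences of maximal monotone operators tending to zero can tend to the identity if and only if $n$ is even. Neither phenomenon occurs if the approximating operators are subdifferentials.

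Background is collected in §2, and the main theorem is proved in §3. In §4 we treat two convex functions, and in §5 any finite number of subdifferentials. An example in §6 shows that the result of §4 does not extend to three functions. We give no classification for three or more functions, or for three or more general monotone operators.

**2. Notation and background results.** As in [6], convergence $S_\alpha\to S$ of sets means $\limsup S_\alpha\subset S\subset\liminf S_\alpha$. Operators are identified with their graphs, and functions converge when their epigraphs do. Thus $f_\alpha\to f$ means that, for each $x$, one has $\liminf f_\alpha(x_\alpha)\ge f(x)$ for every sequence $x_\alpha\to x$, and $\limsup f_\alpha(x_\alpha)\le f(x)$ for some such sequence. Convergence of closed sets is metrizable [11, Chapter 4], so iterated limits may be replaced by diagonal sequences. Finitely many indices $\alpha$ are discarded whenever convenient.

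We write $D(A)$ and $R(A)$ for the domain and range of $A$, $\delta_C$ for the indicator function of $C$, and $N_C=\partial\delta_C$. The set of maximal monotone operators on $R^n$ is $\mathcal M$. A *skew field* is a map $s(x)=Sx+c$ with $S^*=-S$. It satisfies $(s(x)-s(y))\cdot(x-y)=0$ for all $x,y$.

The following facts are standard; see [11, Chapters 7 and 12].

(F1) In $\mathcal M$, convergence is equivalent to pointwise convergence of the resolvents $(I+A_\alpha)^{-1}$. A sequence in $\mathcal M$ whose graphs all meet one bounded set has a subsequence converging to a member of $\mathcal M$.

(F2) If $A\in\mathcal M$, each $A_\alpha$ is monotone, and $A\subset\liminf A_\alpha$, then $A_\alpha\to A$.

(F3) Continuous monotone maps $R^n\to R^n$ belong to $\mathcal M$. If $A,B\in\mathcal M$ and $\operatorname{ri}D(A)\cap\operatorname{ri}D(B)\ne\emptyset$, then $A+B\in\mathcal M$.

(F4) For $A\in\mathcal M$, the set $\operatorname{cl}D(A)$ is convex and its relative interior lies in $D(A)$. Hence (1.1) fails for $A,B\in\mathcal M$ exactly when some $v\ne0$ satisfies $v\cdot a\le v\cdot b$ for all $a\in D(A)$, $b\in D(B)$.

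(F5) Each nonempty finite monotone set is contained in some $A\in\mathcal M$ with $D(A)=R^n$. Indeed, its inverse has a maximal monotone extension with bounded domain, and such an operator is surjective [4, Chapter II].

(F6) If closed proper convex functions $f_\alpha$ increase pointwise to a proper function $f$, then $f_\alpha\to f$. Every closed proper convex function is the increasing limit of its Moreau envelopes, which are finite convex functions. For closed proper convex functions, $f_\alpha\to f$ implies $\partial f_\alpha\to\partial f$ (Attouch [1]).

For $A\in\mathcal M$ and $\lambda\ge0$ put $A^\lambda=(A^{-1}+\lambda I)^{-1}$. When $\lambda>0$ this is the Yosida approximation, a Lipschitz monotone map on $R^n$. The next lemma is known from the theory of the variational sum [2]; we include its short proof.

**LEMMA 1.** *If $A$, $B$ and $A+B$ belong to $\mathcal M$, then $A^\lambda+B^\mu\to A+B$ as $\lambda,\mu\ge0$ tend to zero. In particular, $A^\lambda\to A$ for every $A\in\mathcal M$.*

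**PROOF.** Each $A^\lambda+B^\mu$ is maximal, by (F3) or by hypothesis. Given $y$, write $y=x+a+b=x'+a'+b'$, where $a\in Ax$, $b\in Bx$, $a'\in A(x'-\lambda a')$ and $b'\in B(x'-\mu b')$. Monotonicity gives

$$(a'-a)\cdot(x'-x)\ge\lambda(a'-a)\cdot a'\ge-\lambda\|a\|^2/4,$$

and similarly for $b$. Adding, we get $\|x'-x\|^2\le(\lambda\|a\|^2+\mu\|b\|^2)/4$. Now apply (F1). The last assertion is the case $B=0$. $\square$

**3. Sums of maximal monotone operators.** Let $A,B,T\in\mathcal M$. We call $T$ a *limit sum* of $A$ and $B$ if there are $A_\alpha,B_\alpha\in\mathcal M$ such that

$$(3.1)\qquad A_\alpha\to A,\qquad B_\alpha\to B,\qquad A_\alpha+B_\alpha\to T.$$

Below, $R_+$ and $R_-$ denote the closed half-lines.

**THEOREM 1.** *Let $A,B,T\in\mathcal M$. Then $T$ is a limit sum of $A$ and $B$ if and only if at least one of the following holds.*

(S) *There is a vector $v\ne0$ such that*
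$$v\cdot a\le v\cdot x\le v\cdot b\qquad\text{for all }a\in D(A),\ x\in D(T),\ b\in D(B).$$

(W) *There is an affine map $\pi$ of $R^n$ onto $R^2$ such that*
$$\pi D(A)\subset-K,\qquad \pi D(B)\subset K,\qquad \pi D(T)\subset K',$$
*where either $(K,K')=(R_+\times R_-,\ R_+\times R_+)$ or $(K,K')=(R_+\times\{0\},\ R\times R_+)$.*

(E) *There are an affine set $L$ of even codimension (possibly zero) and operators $A',B'\in\mathcal M$ such that*
$$A=A'+N_L,\qquad B=B'+N_L,\qquad T=A'+B'.$$

*Moreover, every limit sum can be obtained with $A_\alpha$ and $B_\alpha$ single-valued, everywhere defined and Lipschitz.*

The slab condition (S) and the wedge condition (W) concern only the domains, and leave $T$ otherwise arbitrary. In (E), one extends $A$ and $B$ off $L$ and adds the extensions. Under (1.1), both (S) and (W) are impossible and $L$ must be $R^n$, so $T=A+B$, in agreement with [8].

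We postpone the proof in order to record two consequences. The first concerns the relative interior condition of [6, Example 2]. A set *lies to one side* of an affine set $H$ if it is contained in a closed half-space whose boundary contains $H$.

**COROLLARY 1A.** *Let $A,B\in\mathcal M$ satisfy $\operatorname{ri}D(A)\cap\operatorname{ri}D(B)\ne\emptyset$. Suppose that $H=\operatorname{aff}(D(A)\cup D(B))$ has codimension $r\ge1$.*

(a) *If $r=1$, the limit sums are exactly the $T\in\mathcal M$ with $D(T)\subset H$.*

(b) *If $r\ge3$ is odd, they are exactly the $T\in\mathcal M$ whose domain lies to one side of $H$.*

(c) *If $r$ is even, every $T\in\mathcal M$ whose domain lies to one side of $H$ is a limit sum. There is also a limit sum with domain $(D(A)\cap D(B))+(H-H)^\perp$.*

**PROOF.** An affine function which is nonpositive on $D(A)$ and nonnegative on $D(B)$ vanishes at a common relative interior point, and hence on $H$. Therefore (S) says that $D(T)\cup H$ lies in a hyperplane. In (W), both components of $\pi$ vanish on $H$, so $r\ge2$ and $D(T)$ lies to one side of $H$. Conversely, these two properties give (W) with the second pair $(K,K')$.

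In (E) we have $L\supset H$ and $D(T)\cap L=D(A)\cap D(B)\subset H$. If $r$ is odd, then $L\ne H$. So $0\notin\operatorname{int}(D(T)-H)$, and by (F4) the set $D(T)$ lies to one side of $H$. If $r=1$, then $L=R^n$ and $D(T)\subset H$. This proves (a), (b) and the first part of (c).

Finally, let $r$ be even, and choose coordinates with $H=R^{n-r}\times\{0\}$. By maximality, $A=A_0\times N_{\{0\}}$ and $B=B_0\times N_{\{0\}}$, with $A_0,B_0$ maximal monotone on $R^{n-r}$. Apply (E) with $L=H$, $A'=A_0\times0$ and $B'=B_0\times0$. The sum $A'+B'$ is maximal by (F3). $\square$

**COROLLARY 1B.** *Consider sequences $A_\alpha\to0$ and $B_\alpha\to0$ in $\mathcal M$. The operators $T\in\mathcal M$ which occur as limits of the parallel sums $(A_\alpha^{-1}+B_\alpha^{-1})^{-1}$ are: only $T=0$, if $n=1$; all $T$, if $n$ is even; exactly those with $0\notin\operatorname{int}R(T)$, if $n\ge3$ is odd.*

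**PROOF.** The question is whether $T^{-1}$ is a limit sum of $N_{\{0\}}$ and $N_{\{0\}}$. Corollary 1A and (F4) answer it, except when $n$ is even and $0\in R(T)$. In that case use (E) with $L=\{0\}$, $A'=T^{-1}$ and $B'=0$. $\square$

Five lemmas lead to Theorem 1. The first two give the constructions. Let $\mathcal S$ be the closure in $\mathcal M^3$ of the set of triples $(P,Q,P+Q)$ in which $P,Q$ are Lipschitz monotone maps on $R^n$. By Lemma 1, $\mathcal S$ contains every triple $(P,Q,P+Q)$ that lies in $\mathcal M^3$.

**LEMMA 2.** *If* (S) *or* (W) *holds, then $(A,B,T)\in\mathcal S$.*

**PROOF.** We first find a skew field $s$ and vectors $e,w$ such that, for every $\epsilon>0$,

$$(3.2)\qquad s(x)\cdot(a-x)<0<s(x)\cdot(b-x)$$

whenever $a\in D(A)-\epsilon e$, $b\in D(B)+\epsilon e$ and $x\in D(T)+\epsilon w$.

Under (S), take $s\equiv v$, $e=v$ and $w=0$. Under (W), write $\pi=(p,q)$ and put $s(x)=q(x)\nabla p-p(x)\nabla q$. This is a skew field, and

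$$s(x)\cdot(y-x)=\det(\pi y,\pi x).$$

Choose $e,w$ which the linear part of $\pi$ sends to $(1,0)$ and $(0,1)$. For either pair of cones, and for $k\in K$ and $z\in K'$,

$$\det\bigl(k+(\epsilon,0),\,z+(0,\epsilon)\bigr)=k_1z_2-k_2z_1+\epsilon k_1+\epsilon z_2+\epsilon^2>0.$$

This gives (3.2).

In each of the graphs $A$, $B$, $T$, choose an increasing sequence of nonempty finite subsets with dense union. Translate the first components of the $\alpha$th subsets by $-e/\alpha$, $e/\alpha$ and $w/\alpha$, respectively. Call the resulting monotone sets $F_\alpha^A$, $F_\alpha^B$, $F_\alpha^T$. For $t>0$ consider the two sets

$$F_\alpha^A\cup\{(x,\,x^*+ts(x))\mid(x,x^*)\in F_\alpha^T\},$$
$$F_\alpha^B\cup\{(x,\,-ts(x))\mid(x,x^*)\in F_\alpha^T\}.$$

Each of the four pieces is monotone, because $s$ is skew. Monotonicity between the pieces requires

$$(x^*+ts(x)-a^*)\cdot(x-a)\ge0,\qquad(-ts(x)-b^*)\cdot(x-b)\ge0$$

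for $(a,a^*)\in F_\alpha^A$ and $(b,b^*)\in F_\alpha^B$. These are finitely many inequalities, and by (3.2) the coefficient of $t$ in each is positive. So both unions are monotone for some $t=t_\alpha$.

Extend them by (F5) to $A_\alpha,B_\alpha\in\mathcal M$ with full domains. Then $A_\alpha+B_\alpha$ is maximal and contains $F_\alpha^T$. By (F2), we obtain (3.1). $\square$

**LEMMA 3.** *If* (E) *holds, then $(A,B,T)\in\mathcal S$.*

**PROOF.** Fix $x_0\in L$ and let $V=(L-x_0)^\perp$. Since $\dim V$ is even, there is a skew matrix $S$ with range $V$ and nullspace $L-x_0$. Put $s(x)=S(x-x_0)$.

Let $P$ be a Lipschitz monotone map. Given $x\in L$ and $y\in V$, choose $z$ with $Sz=y$. Then

$$(P\pm ts)(x\pm z/t)=P(x\pm z/t)+y\to Px+y\qquad(t\to\infty).$$

By (F2) and (F3), $P\pm ts\to P+N_L$. Since $(P+ts)+(Q-ts)=P+Q$, it follows that $(P+N_L,\ Q+N_L,\ P+Q)\in\mathcal S$ for all Lipschitz monotone $P,Q$.

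Take $P=(A')^\lambda$ and $Q=(B')^\lambda$, and let $\lambda\downarrow0$. By Lemma 1 the three components tend to $A$, $B$ and $T$. $\square$

The next two lemmas are sequential forms of classical facts: the infinitesimal rigidity of a simplex, and the evenness of the rank of a skew matrix.

**LEMMA 4.** *Let $(z_\alpha^j,w_\alpha^j)$ be sequences in $R^n\times R^n$, where $j$ ranges over an arbitrary set. Assume that $z_\alpha^j\to z^j$, that the points $z^j$ affinely span $R^n$, and that $(w_\alpha^i-w_\alpha^j)\cdot(z_\alpha^i-z_\alpha^j)$ is bounded for each pair $i,j$. Then there are skew fields $s_\alpha$ such that $w_\alpha^j-s_\alpha(z_\alpha^j)$ is bounded for each $j$.*

**PROOF.** Choose affinely independent points $z^0,\dots,z^n$ from the family. The vectors $e_\alpha^i=z_\alpha^i-z_\alpha^0$, $1\le i\le n$, converge to a basis. Define a matrix $M_\alpha$ by $M_\alpha e_\alpha^i=w_\alpha^i-w_\alpha^0$, and let $P_\alpha$ and $S_\alpha$ be its symmetric and skew parts. The quadratic form of $P_\alpha$ is bounded on the vectors $e_\alpha^i$ and on their differences. By polarization, $P_\alpha$ is bounded.

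Put $s_\alpha(z)=w_\alpha^0+S_\alpha(z-z_\alpha^0)$ and $r_\alpha^j=w_\alpha^j-s_\alpha(z_\alpha^j)$. Then $r_\alpha^0=0$, and $r_\alpha^i=P_\alpha e_\alpha^i$ is bounded for $1\le i\le n$.

Now let $j$ be arbitrary and $0\le i\le n$. Since $s_\alpha$ is skew, $(r_\alpha^j-r_\alpha^i)\cdot(z_\alpha^j-z_\alpha^i)$ is bounded, and hence so is $r_\alpha^j\cdot(z_\alpha^j-z_\alpha^i)$. Taking differences shows that $r_\alpha^j\cdot e_\alpha^i$ is bounded for $1\le i\le n$. Thus $r_\alpha^j$ is bounded. $\square$

**LEMMA 5.** *Let $s_\alpha$ be skew fields, and suppose that $s_\alpha(z_\alpha)$ is bounded for some convergent sequence $(z_\alpha)$. Then there are a skew field $s$ and an affine set $L$ of even codimension such that, after passing to a subsequence, $\limsup s_\alpha\subset s+N_L$.*

**PROOF.** By the normal form of a real skew matrix,

$$s_\alpha(y)=c_\alpha+U_\alpha\Delta_\alpha U_\alpha^*(y-z_\alpha),$$

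where $c_\alpha=s_\alpha(z_\alpha)$, $U_\alpha$ is orthogonal, and $\Delta_\alpha$ is block diagonal. Its blocks are $t_\alpha^j\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ with $t_\alpha^j\ge0$, together with one zero block of size one if $n$ is odd. We may assume that $z_\alpha\to z$, $c_\alpha\to c$, $U_\alpha\to U$ and $t_\alpha^j\to t^j\in[0,\infty]$.

Let $V$ be the sum of the coordinate planes for which $t^j=\infty$. Let $\Delta$ be zero on $V$ and equal to the limit of $\Delta_\alpha$ on the other blocks. Put $L=z+UV^\perp$ and $s(y)=c+U\Delta U^*(y-z)$. The codimension of $L$ is even.

Suppose that $y_\beta\to y$ and $s_\beta(y_\beta)\to y^*$ along a subsequence. Pass to the limit, block by block, in

$$U_\beta^*(s_\beta(y_\beta)-c_\beta)=\Delta_\beta U_\beta^*(y_\beta-z_\beta).$$

The blocks with $t^j=\infty$ give $y\in L$, and the others give $y^*-s(y)\in UV=N_L(y)$. $\square$

Now assume (3.1). For every $(a,a^*)\in A$ and $(b,b^*)\in B$, fix sequences $(a_\alpha,a_\alpha^*)\in A_\alpha$ and $(b_\alpha,b_\alpha^*)\in B_\alpha$ converging to them. For every $(x,x^*)\in T$, fix

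$$x_\alpha\to x,\qquad u_\alpha\in A_\alpha x_\alpha,\qquad\tilde u_\alpha\in B_\alpha x_\alpha,\qquad u_\alpha+\tilde u_\alpha\to x^*.$$

The bounds below may depend on the chosen points of the graphs, but not on $\alpha$. Since $A_\alpha$ and $B_\alpha$ are monotone and $u_\alpha+\tilde u_\alpha$ is bounded,

$$(3.3)\qquad u_\alpha\cdot(x_\alpha-a_\alpha)\quad\text{and}\quad u_\alpha\cdot(b_\alpha-x_\alpha)\quad\text{are bounded below.}$$

For two points of $T$, the numbers $(u_\alpha-u_\alpha')\cdot(x_\alpha-x_\alpha')$ and $(\tilde u_\alpha-\tilde u_\alpha')\cdot(x_\alpha-x_\alpha')$ are nonnegative and have bounded sum. Hence

$$(3.4)\qquad(u_\alpha-u_\alpha')\cdot(x_\alpha-x_\alpha')\quad\text{is bounded.}$$

The proof turns on whether there exist affine functions $p$ and $q$, neither identically zero, such that

$$(3.5)\qquad p\le0\ \text{ on }D(A),\qquad p\ge0\ \text{ on }D(T)\cup D(B),$$

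$$(3.6)\qquad q\ge0\ \text{ on }D(A)\cup D(T),\qquad q\le0\ \text{ on }D(B).$$

**LEMMA 6.** *If at least one of* (3.5) *and* (3.6) *has no nonzero affine solution, then each sequence in* (3.3) *is bounded.*

**PROOF.** Exchanging $A$ with $B$ and $u_\alpha$ with $\tilde u_\alpha$ exchanges the two cases, and alters the pair of sequences in (3.3) only by bounded terms. So we may suppose that (3.6) has no nonzero solution.

Consider the convex cone generated by the vectors $(a,1)$, $(x,1)$ and $-(b,1)$, with $a\in D(A)$, $x\in D(T)$ and $b\in D(B)$. It lies in no closed half-space, so it is all of $R^{n+1}$. Finitely many of these vectors already generate it. Let them come from points of the three graphs with first components $a^i$, $x^l$, $b^j$. We may include among these any prescribed points of the graphs.

The negative of the sum of these generators is a nonnegative combination of them. So they satisfy a linear relation with all coefficients positive. If $a^i,x^l,b^j$ are replaced by $a_\alpha^i,x_\alpha^l,b_\alpha^j$, the error in this relation tends to zero. It can be removed by adjusting the coefficients of $n+1$ generators which form a basis. We obtain coefficients depending on $\alpha$, all with positive limits, such that

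$$\sum_i\gamma_ia^i+\sum_l\lambda_lx^l=\sum_j\mu_jb^j,\qquad\sum_i\gamma_i+\sum_l\lambda_l=\sum_j\mu_j.$$

Here and in the rest of the proof the index $\alpha$ is suppressed. For each $l$ it follows that

$$\sum_i\gamma_i(x^l-a^i)+\sum_j\mu_j(b^j-x^l)=\sum_m\lambda_m(x^m-x^l).$$

Taking the inner product with $\lambda_lu^l$ and summing over $l$ gives

$$\sum_{l,i}\lambda_l\gamma_i\,u^l\cdot(x^l-a^i)+\sum_{l,j}\lambda_l\mu_j\,u^l\cdot(b^j-x^l)=-\frac12\sum_{l,m}\lambda_l\lambda_m(u^l-u^m)\cdot(x^l-x^m)\le0.$$

By (3.3), every term on the left is bounded below. Hence every term is bounded. Since the coefficients have positive limits, the lemma follows. $\square$

**PROOF OF THEOREM 1.** Lemmas 2 and 3 show that each of the three conditions is sufficient, with Lipschitz approximations. It remains to prove necessity. Assume (3.1), and keep the notation above.

*Case 1: at least one of* (3.5) *and* (3.6) *has no nonzero solution.* Then the three domains together lie in no hyperplane. By (3.4) and Lemma 6, the family of all the sequences

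$$(a_\alpha,0),\qquad(b_\alpha,0),\qquad(x_\alpha,u_\alpha)$$

satisfies the hypotheses of Lemma 4. So there are skew fields $s_\alpha$ for which each of the sequences $s_\alpha(a_\alpha)$, $s_\alpha(b_\alpha)$ and $u_\alpha-s_\alpha(x_\alpha)$ is bounded. By (F1), (F3) and Lemma 5, we may pass to a subsequence along which

$$A_\alpha-s_\alpha\to P\in\mathcal M,\qquad B_\alpha+s_\alpha\to Q\in\mathcal M,\qquad\limsup s_\alpha\subset s+N_L,$$

with $s$ a skew field and $L$ of even codimension. Put $A'=P+s$ and $B'=Q-s$. Both belong to $\mathcal M$.

Given $(a,a^*)\in A$, let $y^*$ be a cluster point of $s_\alpha(a_\alpha)$. Then $y^*\in s(a)+N_L(a)$ and $a^*-y^*\in Pa$. Hence $A\subset A'+N_L$. In the same way $B\subset B'+N_L$, because the nonempty values of $N_L$ are subspaces.

Given $(x,x^*)\in T$, let $r$ be a cluster point of $u_\alpha-s_\alpha(x_\alpha)$. Then $r\in Px$ and $x^*-r\in Qx$. Hence $T\subset A'+B'$.

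The right sides of these three inclusions are monotone and the left sides are maximal. So all three are equalities, and (E) holds.

*Case 2: there are nonzero $p$ and $q$ satisfying* (3.5) *and* (3.6). Neither is constant, since each takes both a nonpositive and a nonnegative value. If $\nabla p$ and $\nabla q$ are independent, then $\pi=(p,q)$ gives (W) with the first pair of cones. If $\nabla q$ is a negative multiple of $\nabla p$, then $v=\nabla p$ gives (S).

Suppose finally that $\nabla q=\lambda\nabla p$ with $\lambda>0$. The constant $q-\lambda p$ is nonnegative on $D(A)$ and nonpositive on $D(B)$, so it is zero. Therefore $q=0$ on $D(A)\cup D(B)$, while $q\ge0$ on $D(T)$. If $q=0$ on $D(T)$ as well, then (S) holds.

Otherwise take $(x,x^*)\in T$ with $q(x)>0$. Since $x\notin D(A)$, the corresponding sequence $(u_\alpha)$ has no cluster point, so $\|u_\alpha\|\to\infty$. Let $v$ be a cluster point of $u_\alpha/\|u_\alpha\|$, and put $p'(y)=v\cdot(y-x)$. By (3.3), $p'\le0$ on $D(A)$ and $p'\ge0$ on $D(B)$. If $v=\rho\nabla q$ for some $\rho$, then $p'$ has the nonzero constant value $-\rho q(x)$ on both of these sets, which is impossible. Thus $\pi=(p',q)$ maps onto $R^2$, and it gives (W) with the second pair of cones. $\square$

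None of the alternatives in Theorem 1 can be omitted.

**EXAMPLE 1.** In each of the following cases, only the indicated alternative holds.

(a) Condition (S): take $n=1$, $A=N_{\{0\}}$, $B=N_{\{1\}}$ and $T=N_{[0,1]}$.

(b) Condition (W) with the first pair: take $n=2$, and let $A$, $B$, $T$ be the normal cone operators of the second, fourth and first closed quadrants. Here $A+B=N_{\{0\}}$ is maximal, yet the domain of the limit sum is a whole quadrant.

(c) Condition (W) with the second pair: take $n=3$, $A=B=N_{\{0\}}$ and $T=N_{R^2\times R_+}$.

(d) Condition (E): take $n=2$, $A=B=N_{\{0\}}$ and $T=I$.

In (a)–(c), condition (E) is excluded because it requires $L\supset D(A)\cup D(B)$ and $D(T)\cap L=D(A)\cap D(B)$. The remaining exclusions are immediate from the shapes of the domains.

**4. Sums and inf-convolutions of functions.** For two functions the answer is simpler. As soon as the hypothesis of [6, Theorem 5] fails, only an inequality remains of its conclusion.

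**THEOREM 2.** *Let $f,g,h$ be closed proper convex functions on $R^n$, and suppose that $0\notin\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$. There exist closed proper convex functions $f_\alpha\to f$ and $g_\alpha\to g$ with $f_\alpha+g_\alpha\to h$ if and only if $h\ge f+g$. In that case $f_\alpha$ and $g_\alpha$ can be taken finite.*

**PROOF.** Suppose such sequences exist. Given $x$, choose $x_\alpha\to x$ with $\limsup(f_\alpha+g_\alpha)(x_\alpha)\le h(x)$. Then

$$f(x)+g(x)\le\liminf f_\alpha(x_\alpha)+\liminf g_\alpha(x_\alpha)\le h(x).$$

Conversely, let $h\ge f+g$. Choose a nonconstant affine function $\ell$ with $\ell\le0$ on $\operatorname{dom}f$ and $\ell\ge0$ on $\operatorname{dom}g$. Then $\ell=0$ on $\operatorname{dom}h$. Let $\varphi,\psi,\chi$ be the Moreau envelopes of $f,g,h$ with parameter $\lambda>0$, and put

$$F_t=\max\{\varphi,\ t\ell\},\qquad G_t=\max\{\psi,\ \chi-t\ell\}.$$

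As $t\to\infty$, clearly $F_t\to\varphi+\delta_{\{\ell\le0\}}$ and $G_t\to\psi+\delta_{\{\ell\ge0\}}$. We claim that

$$F_t+G_t\to\max\{\varphi+\psi,\ \chi\}+\delta_{\{\ell=0\}}.$$

Indeed, $F_t+G_t\ge\max\{\varphi+\psi,\chi\}$, and $F_t+G_t$ tends to $+\infty$ locally uniformly where $\ell\ne0$. If $\ell(x)=0$, choose $e$ with $\nabla\ell\cdot e=1$ and put $x_t=x+\varphi(x)e/t$. Then $t\ell(x_t)=\varphi(x)$, so

$$(F_t+G_t)(x_t)\to\varphi(x)+\max\{\psi(x),\ \chi(x)-\varphi(x)\}.$$

This proves the claim. As $\lambda\downarrow0$, the three limit functions increase to $f$, $g$ and $h$. By (F6), a diagonal sequence has the required properties. $\square$

**COROLLARY 2A.** *Let $f,g$ be closed proper convex functions on $R^n$ with $0\notin\operatorname{int}(\operatorname{dom}f^*-\operatorname{dom}g^*)$. Consider closed proper convex $f_\alpha\to f$ and $g_\alpha\to g$. The closed proper convex functions which occur as limits of the infimal convolutions $f_\alpha\,\square\,g_\alpha$ are exactly the closed proper convex minorants of $f\,\square\,g$.*

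**PROOF.** Every limit is a minorant, since $\operatorname{epi}f+\operatorname{epi}g\subset\liminf\operatorname{epi}(f_\alpha\,\square\,g_\alpha)$. Conversely, $h\le f\,\square\,g$ gives $h^*\ge f^*+g^*$. Apply Theorem 2 to the conjugates, with finite approximations, and conjugate again. Conjugation preserves convergence [14], and it turns a sum of finite convex functions into the infimal convolution of their conjugates [10, Theorem 16.4]. $\square$

By [6, Lemma 6], the hypothesis of this corollary is precisely the failure of the recession condition in [6, Theorem 4].

**5. Sums of subdifferentials.** We now require the approximating operators to be subdifferentials, as in [6, Theorems 9 and 9′]. In this setting any number of summands can be handled.

**THEOREM 3.** *Let $f^1,\dots,f^k$ and $h$ be closed proper convex functions on $R^n$, and put*

$$J=\{i\mid0\in\operatorname{int}(\operatorname{dom}f^i-\operatorname{dom}h)\}.$$

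*There exist closed proper convex functions $f_\alpha^i$ such that*

$$\partial f_\alpha^i\to\partial f^i\quad(1\le i\le k),\qquad\partial f_\alpha^1+\dots+\partial f_\alpha^k\to\partial h$$

*if and only if either $h=f^1+\dots+f^k+c$ for some constant $c$, or both of the following hold.*

(i) *There are vectors $v^1,\dots,v^k$, not all zero, with sum zero, such that $v^i\cdot(y-x)\le0$ for each $i$ and all $y\in\operatorname{dom}f^i$, $x\in\operatorname{dom}h$.*

(ii) *There is a closed proper convex function $g$ such that $h=g+\sum_{i\in J}f^i$.*

**PROOF.** *Necessity.* We use the fact that the subdifferentials of closed proper convex functions are exactly the cyclically monotone members of $\mathcal M$, and that they determine the functions up to constants [11, Theorems 12.17 and 12.25].

For each $(x,x^*)\in\partial h$ fix $x_\alpha\to x$ and $u_\alpha^i\in\partial f_\alpha^i(x_\alpha)$ with $\sum_iu_\alpha^i\to x^*$. Let $\bar x_\alpha$ and $\bar u_\alpha^i$ be the sequences for a second point of $\partial h$. The $k$ nonnegative numbers $(u_\alpha^i-\bar u_\alpha^i)\cdot(x_\alpha-\bar x_\alpha)$ have bounded sum, so each is bounded. If $(a_\alpha,a_\alpha^*)\in\partial f_\alpha^i$ converges to a given point of $\partial f^i$, cyclic monotonicity at $x_\alpha,a_\alpha,\bar x_\alpha$ gives

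$$u_\alpha^i\cdot(a_\alpha-\bar x_\alpha)\le a_\alpha^*\cdot(a_\alpha-\bar x_\alpha)+(u_\alpha^i-\bar u_\alpha^i)\cdot(x_\alpha-\bar x_\alpha).$$

The right side is bounded. The domain of a subdifferential is dense in the domain of the function. Hence, whenever $t_\alpha\to\infty$ and $u_\alpha^i/t_\alpha\to v$ along a subsequence, we have

$$(5.1)\qquad v\cdot(y-\bar x)\le0\quad\text{for all }y\in\operatorname{dom}f^i,\ \bar x\in\operatorname{dom}h.$$

Suppose the sequences $(u_\alpha^i)$ are bounded for every point of $\partial h$. Taking cluster points gives $\partial h\subset\sum\partial f^i\subset\partial(\sum f^i)$, so $h=\sum f^i+c$.

Otherwise, for some point of $\partial h$, we have $t_\alpha=\max_i\|u_\alpha^i\|\to\infty$ along a subsequence. A cluster point of $(u_\alpha^1,\dots,u_\alpha^k)/t_\alpha$ then satisfies (i), by (5.1).

It remains to prove (ii). For $i\in J$, (5.1) forces $v=0$, so $(u_\alpha^i)$ is bounded for every point of $\partial h$. Put $g_\alpha=\sum_{i\notin J}f_\alpha^i$. The graphs $\partial g_\alpha$ contain the bounded sequences $(x_\alpha,\sum_{i\notin J}u_\alpha^i)$. By (F1), a subsequence of these graphs converges in $\mathcal M$. The limit is cyclically monotone, so it has the form $\partial g$. Taking cluster points gives

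$$\partial h\subset\partial g+\sum_{i\in J}\partial f^i\subset\partial\Bigl(g+\sum_{i\in J}f^i\Bigr).$$

After adding a constant to $g$, we obtain (ii).

*Sufficiency.* Let $\mathcal S_k$ be the closure in $\mathcal M^{k+1}$ of the set of tuples

$$(\partial F^1,\dots,\partial F^k,\ \partial(F^1+\dots+F^k))$$

in which the $F^i$ are finite convex functions. For such functions the last entry equals $\sum\partial F^i$. It therefore suffices to show that $(\partial f^1,\dots,\partial f^k,\partial h)\in\mathcal S_k$. By (F6), $\mathcal S_k$ contains the displayed tuple whenever the $F^i$ are closed proper convex with proper sum. This settles the case $h=\sum f^i+c$.

Assume (i) and (ii), and let $I$ be the complement of $J$. Since $v^i=0$ for $i\in J$, the set $I$ is nonempty. For each $i\in I$ choose $w^i\ne0$ with $w^i\cdot(y-x)\le0$ on $\operatorname{dom}f^i\times\operatorname{dom}h$, taking $w^i=v^i$ when $v^i\ne0$.

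Let $C_\rho$ be the closed ball of radius $\rho$ about the origin, with $\rho$ so large that it meets $\operatorname{dom}h$ and each $\operatorname{dom}f^i$. Put

$$X=C_\rho\cap\operatorname{cl}\operatorname{dom}h,\qquad\psi=(g+\delta_X)/|I|,$$
$$\varphi^i(y)=(f^i+\delta_{C_\rho})(y+w^i/\rho),\qquad Y^i=\operatorname{cl}\operatorname{dom}\varphi^i\qquad(i\in I).$$

The sets $X$ and $Y^i$ are compact. So the vectors $w$ with $\max_{y\in Y^i}w\cdot y<\min_{x\in X}w\cdot x$ form an open cone $W^i$, and $w^i\in W^i$.

We can choose one vector from each $W^i$ so that the sum is zero. To do so, replace each vanishing $v^i$, $i\in I$, by a small positive multiple of $w^i$, and subtract the total change from one nonzero $v^i$. Consequently there are affine functions $\ell^i$, negative on $Y^i$ and positive on $X$, whose sum over $I$ is a constant $\kappa$.

For $i\in I$ and $t>0$, let $F_t^i$ be the greatest closed convex minorant of $\min\{\varphi^i,\ \psi+t\ell^i\}$. It is proper, since both functions in the minimum are proper and bounded below. Every affine minorant of $\varphi^i$ is eventually a minorant of $\psi+t\ell^i$, so

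$$F_t^i\uparrow\varphi^i\qquad(t\to\infty).$$

On the other hand, $F_t^i-t\ell^i$ is the greatest closed convex minorant of $\min\{\varphi^i-t\ell^i,\ \psi\}$. The same argument gives

$$F_t^i-t\ell^i\uparrow\psi.$$

For $i\in J$ put $F_t^i=\varphi^i=f^i$. By (ii),

$$\sum_{i=1}^kF_t^i-t\kappa\ \uparrow\ g+\delta_X+\sum_{i\in J}f^i=h+\delta_{C_\rho}.$$

In particular these sums are proper. Now (F6) shows that $(\partial\varphi^1,\dots,\partial\varphi^k,\partial(h+\delta_{C_\rho}))\in\mathcal S_k$. Let $\rho\to\infty$ and apply (F2) to each component. $\square$

For $k=2$, condition (i) is (S), and it implies $J=\emptyset$, so that (ii) is automatic. Thus the only subdifferentials obtainable as limits are $\partial(f^1+f^2)$ and those satisfying (S). In Example 1(b)–(d), all three operators $A$, $B$, $T$ are subdifferentials. These triples can be realized by Lipschitz monotone approximations, but not by subdifferentials.

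**6. The case of more than two functions.** The positive result for sums of functions extends to any number of summands [6, Theorem 5′]. Theorem 2 does not, even for polyhedral functions with a common domain.

**EXAMPLE 2.** Let $x^1,\dots,x^5$ be the vertices of a convex pentagon $P$ lying in a plane in $R^3$. The space of their affine dependences,

$$\Lambda=\Bigl\{\mu\in R^5\Bigm|\sum\mu_j=0,\ \sum\mu_jx^j=0\Bigr\},$$

has dimension two. Take a basis $y^1,y^2$ of $\Lambda$ and put $y^3=-y^1-y^2$. For $i=1,2,3$ define

$$f^i(x)=\inf\Bigl\{\theta\cdot y^i\Bigm|\theta\ge0,\ \sum\theta_j=1,\ \sum\theta_jx^j=x\Bigr\}.$$

Each $f^i$ has domain $P$, so the qualification in [6, Theorem 5′] fails. Also $f^i(x^j)=y_j^i$, and $h=\delta_P\ge f^1+f^2+f^3$. By Theorem 3, $\partial h$ is a limit of sums of subdifferentials converging to the $\partial f^i$. Nevertheless, there are no closed proper convex $f_\alpha^i\to f^i$ with $f_\alpha^1+f_\alpha^2+f_\alpha^3\to h$.

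Suppose there were. Choose $x_\alpha^j\to x^j$ with $\limsup\sum_if_\alpha^i(x_\alpha^j)\le0$. Since $\liminf f_\alpha^i(x_\alpha^j)\ge y_j^i$ and $\sum_iy_j^i=0$, we have $f_\alpha^i(x_\alpha^j)\to y_j^i$ for all $i,j$.

By Radon's theorem, applied to these five points of $R^3$, there are probability vectors $\theta_\alpha,\eta_\alpha\in R^5$ with disjoint supports such that

$$\sum_j\theta_{\alpha,j}x_\alpha^j=\sum_j\eta_{\alpha,j}x_\alpha^j=:z_\alpha.$$

Along a subsequence, $\theta_\alpha\to\theta$, $\eta_\alpha\to\eta$ and $z_\alpha\to z$, where $\theta-\eta$ is a nonzero element of $\Lambda$. Convexity of the $f_\alpha^i$ now gives

$$h(z)\le\liminf\sum_if_\alpha^i(z_\alpha)\le\sum_i\min\{\theta\cdot y^i,\ \eta\cdot y^i\}=-\frac12\sum_i|(\theta-\eta)\cdot y^i|<0.$$

This contradicts $h\ge0$.
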